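# From Word Pairs to Whole Documents: Dimension-Free Guarantees for Correlated Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor-word algorithms reduce a corpus to its matrix of word co-occurrences, yet the models they learn are used to predict whole documents. We ask how much this reduction loses. For a general admixture model it can lose everything that distinguishes two priors. For the correlated topic model we bound the loss by a factor that does not depend on the number of topics, on their frequencies, or on the conditioning of the Gaussian covariance. If two priors have logit variances at most $s$, the Hellinger distance between their topic sequences of length $D$ is at most $80Ds^2$ times the distance between their topic pairs. The linear dependence on $D$ is optimal, and some power of $s$ is necessary. Anchor words transfer the bound from topics to words. We also give a polynomial time algorithm that attains it.

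## 1 Introduction

A topic model has two parts: the topics, and a prior that says how topics are combined in a document. Likelihood-based methods fit both parts by returning to the documents many times. The anchor-word algorithms of Arora, Ge and Moitra (2012) and Arora et al. (2013) read the corpus once, record the word co-occurrence matrix $Q$, and discard everything else. From $Q$ they provably recover the topics and the matrix $R$ of second moments of the prior.

When the prior is Dirichlet, its parameters can be read off from $R$. An attraction of these algorithms, however, is that they also work when topics are correlated, as in the *correlated topic model* of Blei and Lafferty (2007), whose prior is logistic normal. In that case their guarantees stop at $R$. Meanwhile a standard test of a topic model, used by Arora et al. (2013) among others, is the probability that it assigns to held-out documents. For a document of $D$ words this depends on moments of order $D$. We therefore ask:

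> *If two models have nearly the same co-occurrences, must they generate nearly the same documents?*

For general priors the answer is no. Take two topics, and let the first have weight $0.7$ with probability $1/3$ and weight $0.4$ otherwise. Exchanging the two weights preserves the law of pairs and changes the law of triples.

For logistic normal priors the question is delicate. With $K$ topics the prior has $K(K+1)/2-1$ parameters, exactly as many as $R$ has free entries, and the map between them has no closed form. Injectivity of this map would not be enough. Its inverse could become unstable when there are many topics, when some topics almost never occur together, or when the covariance is nearly singular.

We prove three results. First, we give a reverse data processing inequality: the distance between long topic sequences is bounded linearly by the distance between topic pairs, and none of the difficulties just listed affects the constant. With anchor words this gives bounds in terms of $Q$, even for two models with different topics. Second, we give a polynomial time algorithm that turns an estimate of $R$ into a prior with the same guarantee. When the topics are known, a number of documents linear in $K$ suffices, although the prior has about $K^2/2$ parameters. Third, we show that the two quantities that remain in the inequality, document length and logit variance, cannot be removed.

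## 2 Background

There are $V$ words and $K$ topics, and the columns of the $V\times K$ matrix $A$ are the topics. A document is generated by drawing topic proportions $\theta$ from a prior $\tau$, drawing topics $z_1,\dots,z_D$ independently from $\theta$, and drawing word $r$ from column $z_r$ of $A$. We write $P_D(\tau)$ for the law of the topic sequence and $P_D(A,\tau)$ for the law of the word sequence. In particular,
$$P_1(\tau)=\alpha=\mathbb E\,\theta,\qquad P_2(\tau)=R=\mathbb E\,\theta\theta^T,\qquad P_2(A,\tau)=Q=ARA^T .$$

For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The Hellinger distance is $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. It satisfies $H^2\le\|P-P'\|_1\le 2H$, and it does not increase when the same random map is applied to both laws.

**Definition 2.1.** The matrix $A$ is *$p$-separable* if each topic $k$ has an *anchor word* $w_k$, whose probability is at least $p$ in topic $k$ and zero in all other topics. The *condition number* of $R$ is the largest $\gamma$ such that $\|Ru\|_1\ge\gamma\sum_k\alpha_k|u_k|$ for all $u$.

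**Theorem 2.2** (Arora, Ge and Moitra, 2012). *Let $A$ be $p$-separable, let $R$ have condition number $\gamma>0$, and let $a=\max_{k,l}\alpha_k/\alpha_l$. Given $\mathrm{poly}(\log V,K,a,1/p,1/\gamma,1/\epsilon)$ documents of length at least two, a polynomial time algorithm finds $A$ and $R$ to entrywise error $\epsilon$ with high probability, up to relabeling of the topics.*

The priors that we study are the logistic normal distributions of Aitchison and Shen (1980). Throughout, $s\ge1$.

**Definition 2.3.** Let $\mathcal C_s$ be the set of positive semidefinite $K\times K$ matrices with diagonal entries at most $s$. The class $\mathcal L_s$ consists of the laws of
$$\theta=\theta(X),\qquad \theta_k(x)=\frac{e^{x_k}}{\sum_l e^{x_l}},\qquad X\sim N(\mu,\Sigma),\quad \mu\in\mathbb R^K,\ \Sigma\in\mathcal C_s .$$

The mean $\mu$ is unrestricted, and $\Sigma$ may be singular or have operator norm as large as $Ks$. For each $\Sigma$ and each positive probability vector $\alpha$ there is exactly one such prior with $\mathbb E\theta=\alpha$ (Lemma A.2). We call it $\tau_{\alpha,\Sigma}$.

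The dependence on $s$ matters. Since $\log\theta_k$ is a $2\sqrt s$-Lipschitz function of a standard Gaussian vector, $\mathbb E\theta_k^2\le e^{8s}\alpha_k^2$. So if topics are equally frequent and a typical document concentrates on a few of them, then $s=\Omega(\log K)$. A bound exponential in $s$ would hide a power of $K$.

## 3 A Reverse Data Processing Inequality for Word Pairs

Deleting all but two positions of a document can only bring two models closer, so $H(R,R')\le H(P_D(\tau),P_D(\tau'))$. Our main theorem reverses this inequality.

**Theorem 3.1.** *For every $K$, all $\tau,\tau'\in\mathcal L_s$ and all $D\ge2$,*
$$H\big(P_D(\tau),P_D(\tau')\big)\le 80\,D\,s^2\,H(R,R').$$

Topics are not observed, but anchor words let us pass to the matrix $Q$.

**Theorem 3.2.** *Let $\tau,\tau'\in\mathcal L_s$, let $A,A'$ be $p$-separable $V\times K$ topic matrices, and let $D\ge 2$.*

*(a) If $A=A'$, then*
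$$H\big(P_D(A,\tau),P_D(A,\tau')\big)\le \frac{80\,D s^2}{p}\,H(Q,Q').$$

*(b) In general, if $R$ and $R'$ have condition number at least $\gamma$, then*
$$H\big(P_D(A,\tau),P_D(A',\tau')\big)\le\frac{900\,Ds^2}{p^2}\sqrt{\frac{\|Q-Q'\|_1}{\gamma}} .$$

Neither bound involves $K$, $V$ or the imbalance $a$, and in (b) the two models may have different anchor words. Distinguishing two given laws takes $\Theta(1/H^2)$ samples. Part (a) therefore says that if any method can tell two priors apart from $M$ whole documents, then $O(D^2s^4/p^2)\cdot M$ independent word pairs also suffice.

There is a sharper local statement. A *path* is a continuously differentiable curve $(\mu_t,\Sigma_t)$ in $\mathbb R^K\times\mathcal C_s$, and a dot denotes $d/dt$. The Fisher information in $D$ topics is $I_D=\sum_z\dot P_D(z)^2/P_D(z)$.

**Theorem 3.3.** *At every point of every path, $I_D\le D^2(1+2s)^3I_2$ for all $D\ge2$.*

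The analysis uses three lemmas, which are proved in Appendix A. Let $\kappa=\operatorname{diag}(\theta)-\theta\theta^T$, which is the Jacobian of $x\mapsto\theta(x)$. For a prior in $\mathcal L_s$ and a symmetric matrix $B$, define
$$\mathcal N=\mathbb E\operatorname{tr}(B\kappa B\kappa),\qquad \mathcal E=\min_{c\in\mathbb R^K}\mathbb E\,(B\theta-c)^T\kappa\,(B\theta-c).$$
Along a path we always take $B=\dot\Sigma$. Informally, $\mathcal N$ measures the effect of $B$ on the interaction between two positions. The quantity $\mathcal E$ measures the part of its effect on one position that no change of $\mu$ can cancel.

**Lemma 3.4.** $\displaystyle \mathcal E\le\frac{s}{2s+1}\,\mathcal N$.

This is a Poincaré inequality with the matrix weight $\kappa$. The next lemma shows why its constant has to be smaller than $1/2$.

**Lemma 3.5.** *Along any path, $I_D\le D(1+s)I_1+\tfrac12D^2\mathcal N$. If $\dot\alpha=0$, then*
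$$\langle B,\dot R\rangle=\mathcal N-2\mathcal E\ \ge\ \frac{\mathcal N}{2s+1}.$$

Thus, when topic frequencies are held fixed, $\mathcal N$ is both an upper bound on the change in long documents and a lower bound on the change in the mean of the pair statistic $B_{z_1z_2}$. We never compare $\mathcal N$ with a norm of $B$, and this is why no conditioning assumption appears. It remains to show that the pair statistic can be given small variance.

**Lemma 3.6.** *There is a vector $m$ such that the matrix $\tilde B_{kl}=B_{kl}-m_k-m_l$ satisfies*
$$\sum_{k,l}R_{kl}\tilde B_{kl}^2\le5\mathcal N,\qquad \|\tilde B\|_\infty\le4\|B\|_\infty .$$

To prove Theorem 3.1 we first move $\alpha$ with $\Sigma$ fixed, then move $\Sigma$ along a segment with $\alpha$ fixed, and integrate these bounds. Appendix B does this in a more general form that also covers the algorithm of the next section. Theorem 3.2 is proved in Appendix C.

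## 4 A Convex Algorithm for Recovering the Prior

Suppose we have an estimate $\hat R$ that is symmetric, nonnegative and sums to one. Let $\hat\alpha=\hat R\mathbf 1$. We assume that $\hat\alpha$ is positive. This can be arranged by mixing in an arbitrarily small multiple of the uniform matrix, and none of our bounds depends on that multiple.

There need not be a logistic normal prior with second moments $\hat R$, so we ask for less than exact moment matching. Write $R_{\hat\alpha}(\Sigma)=P_2(\tau_{\hat\alpha,\Sigma})$.

**Definition 4.1.** A matrix $\hat\Sigma\in\mathcal C_s$ is a *$\xi$-solution* for $\hat R$ if
$$\langle\Sigma-\hat\Sigma,\ \hat R-R_{\hat\alpha}(\hat\Sigma)\rangle\le\xi\qquad\text{for all }\Sigma\in\mathcal C_s .$$

This is an approximate optimality condition. Define
$$F(\mu,\Sigma)=\mathbb E\log\sum_ke^{X_k},\qquad \Phi(\Sigma)=2\min_\mu\big[F(\mu,\Sigma)-\hat\alpha^T\mu\big]-\big\langle\operatorname{diag}(\hat\alpha)-\hat R,\ \Sigma\big\rangle .$$
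The gradient of $\Phi$ is $\hat R-R_{\hat\alpha}(\Sigma)$, so $\Phi$ is concave by Lemma 3.5. Algorithm 1 maximizes it by the method of Frank and Wolfe (1956).

> **Algorithm 1. RecoverPrior**
>
> **Input:** $\hat R$, variance bound $s$, tolerance $\epsilon$. **Output:** $\mu,\Sigma$.
>
> Set $\xi=\epsilon^2/(4s)$, $\eta=\xi^2/(10^4s^3)$ and $\Sigma=0$. Repeat:
> 1. $(\mu,\tilde R)\leftarrow\text{MatchMeans}(\hat\alpha,\Sigma,\eta)$.
> 2. Find $\Sigma^+\in\mathcal C_s$ that maximizes $\langle\Sigma^+,\hat R-\tilde R\rangle$ to within $\xi/4$.
> 3. If $\langle\Sigma^+-\Sigma,\hat R-\tilde R\rangle\le\xi/2$, return $\mu,\Sigma$.
> 4. $\Sigma\leftarrow\Sigma+\frac{\xi}{16s^2}(\Sigma^+-\Sigma)$.

> **Algorithm 2. MatchMeans**
>
> **Input:** $\hat\alpha$, $\Sigma$, tolerance $\eta$. **Output:** $\mu,\tilde R$.
>
> Set $\mu=0$. Repeat:
> 1. By sampling from $N(\mu,\Sigma)$, compute an estimate $\tilde R$ of $\mathbb E\theta\theta^T$ with $\ell_1$ error at most $\eta$.
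> 2. If $\|\tilde R\mathbf 1-\hat\alpha\|_1\le2\eta$, return $\mu,\tilde R$.
> 3. $\mu\leftarrow\mu-\eta\operatorname{sign}(\tilde R\mathbf 1-\hat\alpha)$.

Step 2 of RecoverPrior is a semidefinite program. We count arithmetic operations, exponentials and Gaussian samples at unit cost.

**Theorem 4.2.** *Let $\epsilon,\delta\in(0,1)$. RecoverPrior runs in time $\mathrm{poly}(K,s,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$ it returns a prior $\hat\tau\in\mathcal L_s$ such that, for every $\tau\in\mathcal L_s$ and every $D\ge2$,*
$$H\big(P_D(\hat\tau),P_D(\tau)\big)\le D\Big(80s^2H\big(\hat R,P_2(\tau)\big)+\epsilon\Big).$$

The theorem assumes nothing about the source of the error in $\hat R$, which may come from sampling or from imperfect anchors. Its proof, in Appendix D, shows that the algorithm finds a $\xi$-solution and then applies the following lemma.

**Lemma 4.3.** *If $\hat\Sigma$ is a $\xi$-solution for $\hat R$, then for every $\tau\in\mathcal L_s$ and $D\ge2$,*
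$$H\big(P_D(\tau_{\hat\alpha,\hat\Sigma}),P_D(\tau)\big)\le D\Big(80s^2H\big(\hat R,P_2(\tau)\big)+\sqrt{s\xi}\Big).$$

As a consequence, we can learn to predict long documents from documents of two words.

**Corollary 4.4.** *Let $A$ be $p$-separable, $\tau\in\mathcal L_s$, $D\ge2$ and $\epsilon\in(0,1)$. From $M$ documents of length two, a polynomial time algorithm finds, with probability $0.9$, a correlated topic model whose law on $D$-word documents is within Hellinger distance $\epsilon$ of $P_D(A,\tau)$. It suffices to take:*

*(a) $M=\mathrm{poly}(V,K,a,1/p,1/\gamma,s,D,1/\epsilon)$ if $A$ is unknown;*

*(b) $M=O\big(p^{-2}\min\{D^2s^4K^2/\epsilon^2,\ D^4s^5K/\epsilon^4\}\big)$ if $A$ is known.*

**Related work.** Spectral methods learn the Dirichlet prior (Anandkumar et al., 2012) and normalized infinitely divisible priors (Arabshahi and Anandkumar, 2017) from third moments. They use the fact that these priors are obtained by normalizing independent variables, which is not true of a general logistic normal. Li et al. (2015) learn arbitrary priors in transportation distance, using documents whose length grows with the accuracy required.

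The techniques closest to ours come from spin glasses, where $F$ is the quenched free energy. Chen, Ho and Issa (2026, Proposition 5.5 and Remark 5.6) use a transitive symmetry of the configurations to prove that it is concave in the covariance. Lemma 3.5 is a quantitative concavity statement in which symmetry is replaced by the constraint that $\alpha$ stays fixed. The proof of Lemma 3.6 conditions on a sampled state and applies the inequality of Brascamp and Lieb (1976), a device that also appears in Boursier and Mourrat (2026, Proposition 5.4).

Lemma 3.4 rests on the matrix-weighted Brascamp–Lieb inequality of Cordero-Erausquin (2019). The curvature computation in its proof is a real form of the classical fact that the tangent bundle of complex projective space is Nakano semipositive. The use of Grothendieck's inequality in Corollary 4.4 follows Srebro and Shraibman (2005).

## 5 Lower Bounds

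### 5.1 Effect of document length

**Proposition 5.1.** *The ratio $H(P_D(\tau),P_D(\tau'))/H(R,R')$ can be arbitrarily close to $\sqrt{\binom D2}$, even for $K=2$ and $s=1$.*

**Proof:** Take $\mu_t=0$ and $\Sigma_t=tI$, so that $\alpha$ is constant by symmetry. At $t=0$ the vector $\theta$ is deterministic. Hence $\mathcal E=0$, and the inequality in (3) of Appendix A is an equality. This gives $I_D=\binom D2\mathcal N$ and $I_2=\mathcal N>0$. The distance between $P_D$ at times $0$ and $t$ is $\frac t2\sqrt{I_D}+o(t)$, and the claim follows. ∎

So the factor $D$ in Theorem 3.1 and the factor $D^2$ in Theorem 3.3 have the right order.

### 5.2 Effect of variance

**Proposition 5.2.** *For $K=3$ and $s\to\infty$ there are $\tau,\tau'\in\mathcal L_s$ with $H(R,R')=O(s^{-1/4})$ and $H(P_3(\tau),P_3(\tau'))=\Omega(1)$.*

**Proof:** Let $Z$ be standard normal. For $\beta>0$, choose $\nu=\nu(\beta)$ so that $\omega=\tanh(\nu+\beta Z)$ satisfies $\mathbb E[\omega\mid Z>0]=0$. As $\beta\to0$, the implicit function theorem gives $\nu/\beta\to-\mathbb E|Z|$. Dominated convergence then gives
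$$\beta^{-3}\,\mathbb E[\omega^3\mid Z>0]\ \to\ \mathbb E(|Z|-\mathbb E|Z|)^3=\sqrt{2/\pi}\,(4/\pi-1)>0 .$$
Fix $\beta\le1$ with $\mathbb E[\omega^3\mid Z>0]>0$. Let $\tau$ be given by
$$X=(\nu+\beta Z,\ -\nu-\beta Z,\ -\sqrt s\,Z),$$
and let $\tau'$ be obtained by exchanging the first two coordinates.

As $s\to\infty$, $\theta(X)$ tends to $(\frac{1+\omega}2,\frac{1-\omega}2,0)$ when $Z>0$ and to $(0,0,1)$ when $Z<0$. Its $\ell_1$ distance from this limit is $O(e^{-(\sqrt s-1)|Z|})$, which has expectation $O(s^{-1/2})$. So $P_2$ and $P_3$ are within $O(s^{-1/2})$ of their limits in $\ell_1$, for both priors.

The two limiting priors differ only in the sign of $\omega$. They have the same second moments because $\mathbb E[\omega\mid Z>0]=0$. They give opposite nonzero values to $\mathbb E(\theta_1-\theta_2)^3$, so their third moments differ. ∎

In this example a high-variance topic takes over half of the documents and leaves a skewed distribution on the rest. Pairs can barely detect the direction of the skew.

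## 6 Conclusions

For separable correlated topic models, the co-occurrence matrix controls the law of entire documents, at a cost that does not grow with the number of topics or words. The prior can be fitted after the usual anchor-word recovery step, without returning to the corpus.

Several questions remain. The best exponent of $s$ in Theorem 3.1 lies between $1/4$ and $2$, and we do not know its value. We also do not know whether a bound linear in $H(Q,Q')$ holds when the topic matrices differ. Finally, the step sizes in RecoverPrior were chosen to keep the proof short, and we have not tested the algorithm on data.

## A Proof for the Local Inequalities

We use three standard facts about smooth functions $f$ with bounded derivatives.

- **Gaussian interpolation.** Along a path, $\frac d{dt}\mathbb Ef(X)=\mathbb E[\dot\mu^T\nabla f+\frac12\langle\dot\Sigma,\nabla^2f\rangle]$.
- **Gaussian Poincaré inequality.** $\operatorname{Var}f(X)\le\mathbb E\,\nabla f^T\Sigma\nabla f$.
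- **Brascamp–Lieb inequality.** Under a probability density $e^{-W}$ with $\nabla^2W\succ0$, we have $\operatorname{Var}f\le\mathbb E\,\nabla f^T(\nabla^2W)^{-1}\nabla f$.

We also need the matrix-weighted form of the last inequality.

**Theorem A.1** (Cordero-Erausquin, 2019, Theorem 4). *Let $\Gamma$ be an integrable $C^2$ map from $\mathbb R^n$ to the positive definite $n\times n$ matrices. For a matrix $U$ with columns $u_1,\dots,u_n$, put*
$$\Theta_x(U)=\sum_{j,k}u_k^T\big[(\partial_k\Gamma)\Gamma^{-1}(\partial_j\Gamma)-\partial_j\partial_k\Gamma\big]u_j .$$
*Suppose that $\Theta_x(U)\ge0$ for all $x$ and $U$. Then every $C^1$ map $\psi:\mathbb R^n\to\mathbb R^n$ with $\int\psi^T\Gamma\psi<\infty$ satisfies*
$$\min_{c}\int(\psi-c)^T\Gamma(\psi-c)\,dx\ \le\ \int\sup_{\Theta_x(U)\le1}\Big(\sum_ju_j^T\Gamma\,\partial_j\psi\Big)^2dx .$$

Let $L=\mathbb E\kappa=\operatorname{diag}(\alpha)-R$.

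**Lemma A.2.** *Let $\Sigma\in\mathcal C_s$.*

*(a) $\operatorname{tr}(\Sigma\kappa)\le s$ and $\kappa\Sigma\kappa\preceq s\kappa$.*

*(b) $\operatorname{diag}(\alpha)-\alpha\alpha^T\preceq(1+s)L$.*

*(c) For each positive probability vector $\alpha$ there is a unique $\mu\perp\mathbf 1$ with $\mathbb E\theta=\alpha$. It is continuously differentiable along continuously differentiable curves $(\alpha_t,\Sigma_t)$.*

**Proof:** (a) We have $\operatorname{tr}(\Sigma\kappa)\le\sum_k\theta_k\Sigma_{kk}\le s$. Hence $\kappa^{1/2}\Sigma\kappa^{1/2}\preceq sI$.

(b) The left side equals $L+\operatorname{Cov}(\theta)$. The Poincaré inequality and (a) give $\operatorname{Cov}(\theta)\preceq\mathbb E\kappa\Sigma\kappa\preceq sL$.

(c) The function $F(\mu,\Sigma)-\alpha^T\mu$ has gradient $\mathbb E\theta-\alpha\in\mathbf 1^\perp$. Its Hessian $L$ is positive definite on $\mathbf 1^\perp$. The function is at least $\max_k\mu_k-\alpha^T\mu$, so it is coercive on $\mathbf 1^\perp$. It therefore has exactly one critical point there. The implicit function theorem gives differentiability. ∎

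### A.1 Proof of Lemma 3.4

We first choose coordinates in which $\kappa$ is invertible. Let $n=K-1$ and $C=[\,I_n\ \ {-\mathbf 1}\,]$. Let $\theta^\circ$ be the first $n$ coordinates of $\theta$, and let $\kappa^\circ\succ0$ be the leading $n\times n$ block of $\kappa$. Then
$$\theta=C^T\theta^\circ+e_K,\qquad \kappa=C^T\kappa^\circ C .$$
Put $X^\circ=CX$, $\Sigma^\circ=C\Sigma C^T$ and $B^\circ=CBC^T$. Since $C$ is onto, $\mathcal E$, $\mathcal N$ and $\operatorname{tr}(\Sigma\kappa)$ are given by the same formulas in the new variables. We drop the circles for the rest of this proof.

We may assume that $\Sigma\succ0$. Otherwise, replace the original covariance by $(1-\zeta)\Sigma+\zeta sI$ and let $\zeta\to0$. Both sides of the lemma are continuous in $\zeta$, because $\mathbb E\kappa\succ0$.

Now $\theta$ and $\kappa$ are the gradient and Hessian of $\log(1+\sum_{j\le n}e^{x_j})$. Fix $x$, and let $Y$ be the random vector that equals $e_j$ with probability $\theta_j$ and equals $0$ otherwise. Then $\kappa$ and its first and second derivatives are the second, third and fourth cumulants of $Y$. For a matrix $U$, put $w=(Y-\theta)^TU(Y-\theta)$. Expressing the cumulants through central moments gives
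$$\sum_j(\partial_j\kappa)u_j=\operatorname{Cov}(Y,w),$$
$$\sum_{j,k}u_k^T(\partial_j\partial_k\kappa)u_j=\operatorname{Var}w-\operatorname{tr}(U^T\kappa U\kappa)-\operatorname{tr}(U\kappa U\kappa).$$

The $n+1$ values of $Y$ are affinely independent, so every function of $Y$ is affine. In particular
$$\operatorname{Cov}(Y,w)^T\kappa^{-1}\operatorname{Cov}(Y,w)=\operatorname{Var}w.$$
The variances therefore cancel:
$$\sum_{j,k}u_k^T\big[(\partial_k\kappa)\kappa^{-1}(\partial_j\kappa)-\partial_j\partial_k\kappa\big]u_j=\operatorname{tr}(U^T\kappa U\kappa)+\operatorname{tr}(U\kappa U\kappa).$$

Let $\varphi$ be the density of $X$ and take $\Gamma=\varphi\kappa$. The bracket in Theorem A.1 equals $-\Gamma\,\partial_k(\Gamma^{-1}\partial_j\Gamma)$. Since $\Gamma^{-1}\partial_j\Gamma=\kappa^{-1}\partial_j\kappa+(\partial_j\log\varphi)I$, we obtain
$$\Theta_x(U)=\varphi\big[\operatorname{tr}(U^T\kappa U\kappa)+\operatorname{tr}(U\kappa U\kappa)+\operatorname{tr}(U^T\kappa U\Sigma^{-1})\big].$$

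Let $T=\kappa^{1/2}U\kappa^{1/2}$ and $T_0=(T+T^T)/2$. The first two traces sum to $2\|T_0\|_F^2$. Since $\operatorname{tr}(\Sigma\kappa)\le s$, we have $\Sigma^{-1}\succeq\kappa/s$. So the third trace is at least $\|T\|_F^2/s\ge\|T_0\|_F^2/s$. Thus
$$\Theta_x(U)\ge\varphi\,(2+1/s)\,\|T_0\|_F^2\ge0 .$$

Finally take $\psi=B\theta$, which is bounded and has $\partial_j\psi=B\kappa e_j$. Because $B$ is symmetric,
$$\Big(\sum_ju_j^T\Gamma\partial_j\psi\Big)^2=\varphi^2\big\langle T_0,\kappa^{1/2}B\kappa^{1/2}\big\rangle^2\le\Theta_x(U)\cdot\frac{\varphi\operatorname{tr}(B\kappa B\kappa)}{2+1/s}.$$
Theorem A.1 gives $\mathcal E\le\mathcal N/(2+1/s)$. ∎

### A.2 Proof of Lemma 3.5 and Theorem 3.3

We return to the original coordinates. Let $y_r=e_{z_r}-\theta$. Given $X$, these vectors are independent with mean zero and covariance $\kappa$.

For a fixed sequence $z$, the function $f=\prod_r\theta_{z_r}$ satisfies
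$$\nabla f=f\sum_ry_r,\qquad \nabla^2f=f\Big[\Big(\sum_ry_r\Big)\Big(\sum_ry_r\Big)^T-D\kappa\Big].$$
Let $d$ be the vector of diagonal entries of $B$. Expanding both sides shows that
$$y_r^TBy_r-\operatorname{tr}(B\kappa)=y_r^T(d-2B\theta).$$
With $c=\dot\mu+d/2$, Gaussian interpolation therefore gives
$$\frac{\dot P_D(z)}{P_D(z)}=\mathbb E[S_D\mid z],\qquad S_D=\sum_ry_r^T(c-B\theta)+\sum_{r<r'}y_r^TBy_{r'} .\tag{1}$$

Let $c^*$ attain the minimum in the definition of $\mathcal E$, so that $\mathbb E\kappa(B\theta-c^*)=0$. Put $b=c-c^*$. For $D=1$, (1) says that $\dot\alpha=\mathbb E\kappa(c-B\theta)=Lb$. By Cauchy–Schwarz and Lemma A.2(b),
$$b^TLb=\sum_k(b_k-\alpha^Tb)\dot\alpha_k\le\sqrt{(1+s)\,b^TLb\cdot I_1},$$
and hence
$$b^TLb\le(1+s)I_1.\tag{2}$$

The summands of $S_D$ are orthogonal given $X$, and $\mathbb E(y_1^TBy_2)^2=\mathcal N$. Therefore
$$I_D\le\mathbb ES_D^2=D(\mathcal E+b^TLb)+\binom D2\mathcal N.\tag{3}$$
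Using (2) and $\mathcal E\le\mathcal N/2$ proves the first claim of Lemma 3.5.

Next let $B^*_{kl}=B_{kl}-c^*_k-c^*_l$ and $g=\theta^TB\theta-2\theta^Tc^*$. Then
$$B^*_{z_1z_2}=g+(y_1+y_2)^T(B\theta-c^*)+y_1^TBy_2,\tag{4}$$
and the three terms are orthogonal given $X$. Multiply (4) by $S_2$ and take expectations. Using (1), the equation for $c^*$ and Lemma 3.4, we get
$$\langle B^*,\dot R\rangle=2\,\mathbb E(B\theta-c^*)^T\kappa(c-B\theta)+\mathcal N=\mathcal N-2\mathcal E\ge\frac{\mathcal N}{2s+1}.\tag{5}$$
If $\dot\alpha=0$, then $\dot R$ has zero row and column sums, so $\langle B^*,\dot R\rangle=\langle B,\dot R\rangle$. This completes the proof of Lemma 3.5.

For Theorem 3.3, add a multiple of $\mathbf 1$ to $c^*$ so that $\mathbb Eg=0$. It remains a minimizer. Since $\nabla g=2\kappa(B\theta-c^*)$, the Poincaré inequality and Lemma A.2(a) give $\mathbb Eg^2\le4s\mathcal E$. By (4) and Lemma 3.4,
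$$\sum_{k,l}R_{kl}(B^*_{kl})^2\le(4s+2)\mathcal E+\mathcal N\le(2s+1)\mathcal N .$$
Cauchy–Schwarz in (5) now gives $\mathcal N\le(2s+1)^3I_2$. Substitute this and $I_1\le I_2$ into the first claim of Lemma 3.5, and use $D\le D^2/2$. ∎

### A.3 Proof of Lemma 3.6

Let
$$v_k=(B\theta)_k-\tfrac12\theta^TB\theta,\qquad m_k=\mathbb E[v_k\mid z_1=k].$$
Then $|m_k|\le\frac32\|B\|_\infty$, which gives $\|\tilde B\|_\infty\le4\|B\|_\infty$.

Write $X=\mu+\Sigma^{1/2}Z$ with $Z$ standard Gaussian. Given $z_1=k$, the density of $Z$ is proportional to $e^{-|Z|^2/2}\theta_k(X)$. Its negative logarithm has Hessian $I+TT^T$, where now $T=\Sigma^{1/2}\kappa^{1/2}$. The gradient of $v_k$ in $Z$ is $T\kappa^{1/2}B(e_k-\theta)$. Since $T^T(I+TT^T)^{-1}T\preceq I$, the Brascamp–Lieb inequality gives
$$\operatorname{Var}(v_k\mid z_1=k)\le\mathbb E[y_1^TB\kappa By_1\mid z_1=k].$$
Averaging over $k$ yields $\mathbb E(v_{z_1}-m_{z_1})^2\le\mathcal N$.

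Finally,
$$\tilde B_{z_1z_2}=(v_{z_1}-m_{z_1})+(v_{z_2}-m_{z_2})+y_1^TBy_2 .$$
The last term is orthogonal to the other two, so $\mathbb E\tilde B_{z_1z_2}^2\le4\mathcal N+\mathcal N$. ∎

## B Proof for the Global Inequality

Along a path, the vector $\sqrt{P_D}$ moves with speed $\frac12\sqrt{I_D}$. The Hellinger distance between the endpoints is therefore at most $\frac12\int\sqrt{I_D}\,dt$.

**Lemma B.1.** *For $\Sigma\in\mathcal C_s$ and positive probability vectors $\alpha,\alpha'$,*
$$H\big(P_D(\tau_{\alpha,\Sigma}),P_D(\tau_{\alpha',\Sigma})\big)\le2\sqrt{Ds}\,H(\alpha,\alpha').$$

**Proof:** Keep $\Sigma$ fixed and move $\sqrt\alpha$ to $\sqrt{\alpha'}$ along a great circle. Here $B=0$, so $I_D\le2DsI_1$ by Lemma 3.5. The arc has length $\frac12\int\sqrt{I_1}\,dt$. Its angle is at most $\pi/2$, so this length is at most $\frac{\pi}{2\sqrt2}$ times the chord $H(\alpha,\alpha')$. ∎

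**Proof of Lemma 4.3:** Write $\tau=\tau_{\alpha,\Sigma}$, $h=H(\hat R,P_2(\tau))$ and $B=\hat\Sigma-\Sigma$. Note that $\|B\|_\infty\le2s$. For $t\in[0,1]$ let $\tau_t=\tau_{\hat\alpha,\Sigma+tB}$. Let $R_t$ and $\mathcal N_t$ be the corresponding quantities, and put
$$J=\int_0^1\mathcal N_t\,dt.$$

*Matching the topic frequencies.* Since $H(\alpha,\hat\alpha)\le h$, Lemma B.1 and the triangle inequality give
$$H(P_D(\tau),P_D(\tau_0))\le2\sqrt{Ds}\,h,\qquad h_0:=H(\hat R,R_0)\le4\sqrt s\,h.\tag{6}$$

*Moving the covariance.* Along $\tau_t$ we have $I_1=0$, so $I_D\le D^2\mathcal N_t/2$. By Cauchy–Schwarz,
$$H(P_D(\tau_0),P_D(\tau_t))\le D\sqrt{tJ/8}.\tag{7}$$
Now integrate the second claim of Lemma 3.5. Definition 4.1 gives $\langle B,R_1-\hat R\rangle\le\xi$, so
$$\frac J{3s}\le\langle B,R_1-R_0\rangle\le\xi+\langle B,\hat R-R_0\rangle.\tag{8}$$

*Bounding the last term.* Choose $t_0\in[0,1/s]$ with $\mathcal N_{t_0}\le sJ$. Let $\tilde B$ be given by Lemma 3.6 at time $t_0$, so that $\|\tilde B\|_\infty\le8s$. By (7) with $D=2$, we have $H(R_0,R_{t_0})\le\sqrt{J/(2s)}$. Writing $\circ$ for the entrywise product, and taking square roots entrywise, we get
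$$\big\|\sqrt{R_0}\circ\tilde B\big\|_F\le\sqrt{5sJ}+8s\sqrt{J/(2s)}\le8\sqrt{sJ}.$$

Let $\Delta=\sqrt{\hat R}-\sqrt{R_0}$. Then $\|\Delta\|_F=h_0$ and $\hat R-R_0=2\sqrt{R_0}\circ\Delta+\Delta\circ\Delta$. This difference has zero row and column sums, so
$$\langle B,\hat R-R_0\rangle=\langle\tilde B,\hat R-R_0\rangle\le16h_0\sqrt{sJ}+8sh_0^2 .$$

Substituting into (8) gives
$$J\le48s^{3/2}h_0\sqrt J+24s^2h_0^2+3s\xi,$$
and hence $\sqrt J\le53s^{3/2}h_0+\sqrt{3s\xi}$. By (6) and (7),
$$H(P_D(\tau),P_D(\tau_1))\le2\sqrt{Ds}\,h+D\big(75s^2h+\sqrt{s\xi}\big),$$
which implies the lemma. ∎

**Proof of Theorem 3.1:** Take $\hat R=R'$. The covariance parameter of $\tau'$ is a $0$-solution for $\hat R$, so Lemma 4.3 applies with $\xi=0$. ∎

## C Proof for the Passage from Topics to Words

**Proof of Theorem 3.2(a):** We have $Q_{w_kw_l}=A_{w_kk}A_{w_ll}R_{kl}$, and likewise for $Q'$. Keeping only these entries shows that $H(Q,Q')\ge pH(R,R')$. Both models generate words from topics by the same random map, so the claim follows from Theorem 3.1. ∎

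For part (b) we need a stable form of the uniqueness of separable factorizations, with no loss in $K$. For a matrix $Y$ with $K$ columns, put $\|Y\|_\alpha=\sum_{i,k}\alpha_k|Y_{ik}|$.

**Lemma C.1.** *Under the hypotheses of Theorem 3.2(b), let $q=\|Q-Q'\|_1$. After relabeling the topics of the second model,*
$$\|A-A'\|_\alpha\le\frac{60q}{\gamma p^3},\qquad\|R-R'\|_1\le\frac{118q}{\gamma p^4}.$$

**Proof:** Let $G$ be the $K\times V$ matrix with $G_{kw_k}=1/A_{w_kk}$ and zeros elsewhere, so that $GA=I$. Define $G'$ from $A'$ in the same way. Put $T=G'A$ and $T'=GA'$. These four matrices are nonnegative and have column sums at most $1/p$. Let $\rho=2q/(\gamma p^2)$, and note that $\gamma\le1$.

Since $(I-A'G')Q'=0$ and $QG^T=AR$, we have
$$(A-A'T)R=(I-A'G')(Q-Q')G^T .$$
The right side has $\ell_1$ norm at most $2q/p^2$. Applying the condition number bound to each row gives
$$\|A-A'T\|_\alpha\le\rho.\tag{9}$$

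Let $\bar T$ be $T$ with its columns scaled to sum to one, a zero column being replaced by any probability vector. Multiplying the matrix in (9) on the left by $G$ and by $\mathbf 1^T$ gives the first two bounds below. The third follows from $T\alpha-\alpha'=G'(Q-Q')\mathbf 1$.
$$\|I-T'T\|_\alpha\le\rho/p,\qquad\|T-\bar T\|_\alpha\le\rho,\qquad\|T\alpha-\alpha'\|_1\le\rho .$$
The same bounds hold with the two models exchanged.

Each column of $T'-\bar T'$ has $\ell_1$ norm at most $1/p$. Hence $\|(T'-\bar T')T\|_\alpha\le\rho+\rho/p$, and so $\|I-\bar T'\bar T\|_\alpha\le4\rho/p$. Because $\bar T'\bar T$ is column stochastic, this bound and its counterpart say that
$$\sum_{k,l}\alpha_k\bar T_{lk}(1-\bar T'_{kl})\le\frac{2\rho}p,\qquad\sum_{k,l}\alpha'_l\bar T'_{kl}(1-\bar T_{lk})\le\frac{2\rho}p.\tag{10}$$

Match $k$ with $l$ when both $\bar T_{lk}$ and $\bar T'_{kl}$ exceed $1/2$. This is a partial matching. Give the pair $(k,l)$ weight $\alpha_k\bar T_{lk}$. There are two kinds of unmatched pairs.

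- The pairs with $\bar T'_{kl}\le1/2$ have total weight at most $4\rho/p$, by the first bound in (10).
- The remaining pairs have $\bar T'_{kl}>1/2\ge\bar T_{lk}$. By the second bound, the indices $l$ that occur in them have $\alpha'$-mass at most $8\rho/p$. Since $\|\bar T\alpha-\alpha'\|_1\le2\rho$, these pairs have total weight at most $10\rho/p$.

Relabel the topics so that every matched pair has $k=l$. The off-diagonal weight is then at most $14\rho/p$. Thus $\|\bar T-I\|_\alpha\le28\rho/p$ and $\|T-I\|_\alpha\le29\rho/p$. With (9) this gives $\|A-A'\|_\alpha\le30\rho/p$.

Finally, $TRT^T-R'=G'(Q-Q')G'^T$ has $\ell_1$ norm at most $\rho$. Also
$$\|TRT^T-R\|_1\le\|(T-I)RT^T\|_1+\|R(T-I)^T\|_1\le(1/p+1)\|T-I\|_\alpha\le58\rho/p^2 .$$
So $\|R-R'\|_1\le59\rho/p^2$. ∎

**Proof of Theorem 3.2(b):** Relabel as in Lemma C.1. Changing the topic matrix one position at a time gives
$$\|P_D(A,\tau)-P_D(A',\tau)\|_1\le D\|A-A'\|_\alpha.$$
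By the triangle inequality and Theorem 3.1, the distance to be bounded is at most
$$\sqrt{D\|A-A'\|_\alpha}+80Ds^2\sqrt{\|R-R'\|_1}.$$
The claim follows from Lemma C.1, since $\sqrt{60}+80\sqrt{118}<900$. ∎

## D Algorithmic Details

### D.1 Proof of Theorem 4.2

Assume first that every sampled estimate has $\ell_1$ error at most $\eta$.

*MatchMeans.* The function $F(\mu,\Sigma)-\hat\alpha^T\mu$ is nonnegative. At $\mu=0$ it is at most $\log K+s/2$, by Jensen's inequality. Its second derivative in any direction $u\in[-1,1]^K$ is $u^TLu\le1$. If the stopping test fails, its derivative in the direction $\operatorname{sign}(\tilde R\mathbf 1-\hat\alpha)$ is at least $\eta$. Each step therefore decreases it by at least $\eta^2/2$, and there are at most $(2\log K+s)/\eta^2$ steps.

Let $\hat\tau$ be the prior with parameters $(\mu,\Sigma)$ when MatchMeans returns. Its mean is within $3\eta$ of $\hat\alpha$ in $\ell_1$. By Lemma B.1,
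$$H\big(P_D(\hat\tau),P_D(\tau_{\hat\alpha,\Sigma})\big)\le2\sqrt{3Ds\eta}.\tag{11}$$
Taking $D=2$ gives
$$\|\tilde R-R_{\hat\alpha}(\Sigma)\|_1\le\eta+4\sqrt{6s\eta}\le\frac{\xi}{8s}.$$
So replacing $\tilde R$ by $R_{\hat\alpha}(\Sigma)$ changes its inner product with any difference of two matrices in $\mathcal C_s$ by at most $\xi/4$.

*RecoverPrior.* Consider a segment in $\mathcal C_s$ with direction $B$. Gaussian interpolation gives $\nabla_\Sigma F=L/2$, and the gradient in $\mu$ vanishes at the minimum that defines $\Phi$. Hence, along the segment,
$$\dot\Phi=\langle B,\hat R-R_{\hat\alpha}(\Sigma_t)\rangle,\qquad\ddot\Phi=-(\mathcal N-2\mathcal E)\ge-4s^2 .$$
Here we used Lemma 3.5 and the bound $\mathcal N\le\mathbb EB_{z_1z_2}^2\le4s^2$, which follows from the orthogonal decomposition (4) with $c^*$ replaced by $0$. Since $|\dot\Phi|\le4s$, the function $\Phi$ varies by at most $4s$ on $\mathcal C_s$.

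If the test in step 3 fails, the slope of $\Phi$ toward $\Sigma^+$ is at least $\xi/4$. Step 4 then increases $\Phi$ by at least $\xi^2/(128s^2)$. So there are at most $512s^3/\xi^2$ such steps.

When the test succeeds, the gap in Definition 4.1 is at most $\xi/2+\xi/4+\xi/4$, so $\Sigma$ is a $\xi$-solution. The right side of (11) is at most $D\sqrt{s\xi}$, and $2\sqrt{s\xi}=\epsilon$. Lemma 4.3 now gives the stated bound.

*Sampling.* Let $N_0$ be the polynomial bound on the total number of estimates that we have just obtained, and stop the algorithm if it is exceeded. By Hoeffding's inequality applied to each entry, $O(K^4\eta^{-2}\log(KN_0/\delta))$ fresh samples per estimate make all estimates accurate with probability at least $1-\delta$. ∎

### D.2 Proof of Corollary 4.4

In both parts we run RecoverPrior with a small constant $\delta$ and with tolerance a small constant times $\epsilon/D$.

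(a) Apply Theorem 2.2 with accuracy $\epsilon_0$. Symmetrize the estimate of $R$, set negative entries of both estimates to zero, and renormalize. Then $\|\hat R-R\|_1=O(K^2\epsilon_0)$, and each column of $\hat A$ has $\ell_1$ error $O(V\epsilon_0)$. By Theorem 4.2 and the argument for Theorem 3.2(b), these errors contribute
$$O\big(Ds^2K\sqrt{\epsilon_0}+\sqrt{DV\epsilon_0}\big)$$
to the Hellinger distance. An inverse polynomial $\epsilon_0$ therefore suffices.

(b) Keep each occurrence of the anchor $w_k$ independently with probability $p/A_{w_kk}$, and discard all other words. Every position survives with probability $p$, whatever its topic, and a surviving word reveals its topic. So with high constant probability, $O(n/p^2)$ documents yield $n$ independent pairs drawn from $R$. Let $\hat R$ be their symmetrized empirical distribution. Bounding $H^2$ by the chi-squared divergence, and using its convexity, gives
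$$\mathbb EH^2(\hat R,R)\le K^2/n,\qquad\mathbb EH^2(\hat\alpha,\alpha)\le K/n.$$
Theorem 4.2 and Markov's inequality then show that $n=O(D^2s^4K^2/\epsilon^2)$ suffices.

For the other bound we return to (8). Grothendieck's inequality, applied separately to $\hat\Sigma$ and $\Sigma$, gives
$$\langle B,\hat R-R\rangle\le4s\max_{x,x'\in\{\pm1\}^K}x^T(\hat R-R)x' .$$
By Hoeffding's inequality and a union bound over the $4^K$ sign patterns, the maximum is $O(\sqrt{K/n})$ with high constant probability. By Lemma B.1 and Markov's inequality, with high constant probability we also have
$$\langle B,R-R_0\rangle\le4sH(R,R_0)=O\big(s^{3/2}\sqrt{K/n}\big).$$
Hence (8) gives $J=O(s\xi+s^{5/2}\sqrt{K/n})$. By Lemma B.1, (7) and (11), the squared Hellinger error is
$$O\big(DsK/n+D^2s^{5/2}\sqrt{K/n}+D^2s\xi\big).$$
So $n=O(D^4s^5K/\epsilon^4)$ suffices. ∎
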